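# Off Environment Evaluation Using Simulator Checkpoints: The Transition Ratio Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off environment evaluation predicts the real performance of a policy from a simulator and a learned ratio of real to simulated transition probabilities. Existing guarantees either grow exponentially with the horizon $H$ or need further models for occupancy ratios and value functions. We show that a function class $\mathcal F$ containing the transition ratio is enough, provided the simulator can return to its own earlier states. It never has to be placed in a real state. From $n$ real trajectories of a known behavior policy and polynomially many simulator calls, we evaluate all policies with concentrability $C$ to within $O\big(\sqrt{C\log|\mathcal F|/n}+CH\log|\mathcal F|/n\big)$. The leading term does not depend on the horizon or on the size of the mismatch, and it is optimal even when the simulator is known exactly. The guarantee tolerates misspecification, and a variant for convex parametrizations solves only polynomially many convex programs. We also prove that the cost becomes exponential without checkpoints, if $\mathcal F$ contains the ratio only up to normalization, or if the behavior policy is unknown.

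## I. Introduction

Robot policies are usually tested in simulation, because real trials are slow and can be unsafe. Small errors in the simulated transitions accumulate over an episode, so the simulated return can be far from the real one.

Katdare, Liu and Driggs-Campbell [1] proposed to keep the simulator as a black box and learn only its error, the transition ratio $\zeta=\mathcal P_{te}/\mathcal P_{tr}$. This ratio does not depend on the policy, and it can be simple even when the dynamics are complicated. Their estimator multiplies learned ratios along simulated rollouts, and its error bound is $n^{-1/4}$ times a factor exponential in the horizon. A later estimator [2] avoids the product, but needs function classes for two occupancy ratios and for the value function of each target policy. Its bound also grows with the ratio of simulated to real occupancy, which can itself be exponential in the horizon. This leaves a basic question: is a model of the one-step mismatch enough to evaluate policies over long horizons?

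The difficulty is circular. To learn $\zeta$, one compares real and simulated transitions from similar states. But a real state, such as a camera image of a deformable object, often cannot be loaded into a simulator. The simulator has to reach such states by running forward, and to steer it there one needs $\zeta$.

We break this circle using only the ability to save and restore the simulator's own states. Our contributions are the following. (1) We give an estimator with the optimal leading error term and polynomial simulation cost, for an arbitrary class containing $\zeta$ or an approximation of it. (2) For the parametrizations in which the risk of [1] is convex term by term, we give a computationally efficient estimator. (3) We prove three exponential lower bounds, which show that checkpoints, a normalized ratio in the class, and knowledge of the behavior policy are each needed. The first shows that the horizon dependence in [1] is unavoidable with rollouts alone.

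Section II discusses earlier work and Section III fixes notation. Section IV describes the estimators, Section V bounds their error, and Section VI gives the lower bounds. We conclude in Section VII. All proofs are in the supplementary materials at the end.

## II. Related Work

### A. Model Mismatch and Ratio Estimation

The estimator of [1] applies the convex risk of Nguyen, Wainwright and Jordan [3] twice and divides the results. Eysenbach et al. [4] use two classifiers in the same way. Both approaches model the ratio of real to simulated state-action distributions as well as $\zeta$. Conditional noise-contrastive estimation [5] avoids that second ratio, but it draws comparison samples at the observed inputs. Here this would mean setting the simulator to real states. Grover et al. [6] correct a generative model by resampling with learned weights, which is also how we use the ratio once it is learned.

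### B. Off-Policy Evaluation

Marginalized importance sampling replaces products of ratios by a model of the target policy's occupancy ratio [7], and recent work does so without Bellman completeness [8]. We use no such model. Maximum likelihood gives horizon-free guarantees when the candidates are normalized distributions whose likelihoods can be evaluated on the data [9], [10]. Our candidates need not be normalized, and we cannot check their normalization on the data.

### C. Simulator Access

Checkpoint access is also called local simulator access. It has been studied for planning and exploration within a single environment [11], [12], [13]. We use it to learn about a different environment.

Several of our tools are classical. We compare candidates with Wald's sequential test [14] and a bounded antisymmetric score of the kind used in $\rho$-estimation [15]. The efficient estimator builds on the online Newton step [16]. The lower bounds use random state labels, as in [13], and an action that overwrites a hidden bit, as in [17]. The new step is to stop each comparison before it leaves the region where the simulator can check normalization.

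## III. Preliminaries

### A. MDPs and Coverage

The training and testing MDPs share standard Borel state and action spaces, an initial distribution $S_0$ and a horizon $H$. States include the time index. We abbreviate the two transition kernels as $Q=\mathcal P_{tr}$ and $P=\mathcal P_{te}$.

A trajectory $x=(s_0,a_0,\dots,s_H)$ has transitions $z_h=(s_{h-1},a_{h-1},s_h)$ and a known return $R(x)\in[0,1]$. For a kernel $K$ and a Markov policy $\pi$, let $K^\pi$ be the law of $x$ and $J_K(\pi)$ the expected return.

The real data are $n$ independent trajectories $x_1,\dots,x_n\sim P^{\pi_b}$. The behavior policy $\pi_b$ is known, so it can be run in the simulator. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $P^\pi$. For $C\ge1$, define

$$\Pi_C=\{\pi:\ d_h^\pi\le C\,d_h^{\pi_b}\text{ for all }h<H\},\qquad \mathrm{Err}_C(K)=\sup_{\pi\in\Pi_C}\mathrm{TV}(P^\pi,K^\pi).\tag{3.1}$$

Then $|J_K(\pi)-J_P(\pi)|\le \mathrm{Err}_C(K)$ for every $\pi\in\Pi_C$ and every return. Coverage compares two policies in the real environment. We place no bound on the ratio of real to simulated occupancies.

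We write $\mathsf H^2(p,q)=1-\int\sqrt{dp\,dq}$, and set

$$e_K(s,a)=\mathsf H^2\big(P(\cdot|s,a),K(\cdot|s,a)\big),\qquad A_K=\sum_{h<H}e_K(s_h,a_h).$$

The letter $c$ and the notation $O(\cdot)$ stand for absolute constants. "The first $h$" with some property means $H$ if there is none.

### B. Simulator Access

A query draws either an initial state or a next state $s'\sim Q(\cdot|s,a)$. With *rollout access*, $s$ must be the current state of the current episode. With *checkpoint access*, $s$ may be any state that the simulator has already returned. Neither model provides transition densities or lets the learner load a state from the real data.

### C. Importance Resampling

Let $f(s,a,s')$ be a positive function and fix a batch size $M$. At $(s,a)$, draw a batch $Y=(y^1,\dots,y^M)$ of independent samples from $Q(\cdot|s,a)$, and put

$$Z^f=\frac1M\sum_{i=1}^M f(s,a,y^i).$$

Move to $y^i$ with probability $f(s,a,y^i)/(MZ^f)$. This defines the *corrected simulator* $K_f$. Each of its steps costs $M$ checkpoint queries.

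We measure the approximation error of $f$ only along real behavior trajectories:

$$\epsilon(f)=\mathbb E_{P^{\pi_b}}\sum_{h<H}\Big[\|P-fQ\|_1+\mathbb E|Z^f-1|\Big](s_h,a_h).\tag{3.2}$$

Suppose that $\zeta=dP/dQ$ exists, and let $V=\frac1H\mathbb E_{P^{\pi_b}}\sum_{h<H}\mathrm{Var}_{Q(\cdot|s_h,a_h)}(\zeta)$. The triangle inequality and Jensen's inequality give

$$\epsilon(f)\le 2\,\mathbb E_{P^{\pi_b}}\sum_{h<H}\mathbb E_{Q(\cdot|s_h,a_h)}|f-\zeta|+H\sqrt{V/M}.\tag{3.3}$$

## IV. Off Environment Evaluation with Checkpoints

### A. Methodology

We select $\hat\zeta$ from a class $\mathcal F$ of positive functions and evaluate policies in $K_{\hat\zeta}$. A natural score for a candidate $f$ is $\sum_h\log f(z_h)$ on real data. However, $f$ can inflate this score by having $\mathbb E_Qf>1$, and we can detect that only at simulated states.

Suppose that the corrected simulator misses a fraction $\delta$ of the real trajectories. A candidate can gain an undeserved score of order $\delta$ there, which hides a new error of order $\delta$ elsewhere. The missed fraction can then grow geometrically with the horizon.

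To prevent this, we stop comparing two candidates as soon as one has a constant lead. Let

$$\ell_h(g,f)=\sum_{k\le h}\log\frac{g(z_k)}{f(z_k)},$$

and let $\tau_r(g,f)$ be the first $h$ with $|\ell_h(g,f)|>r$. On a real trajectory, the score of $g$ against $f$ is

$$T(g,f)=\tanh\big(\ell_{\tau_1(g,f)}(g,f)/2\big)=-T(f,g).\tag{4.1}$$

If $g=\zeta$, each compared prefix is about as likely under $K_f$ as in reality, up to the point where $f$ fails to be normalized. That failure can therefore be found by simulation.

On a trajectory simulated with $K_f$, let $Z_k^g$ be the mean of $g$ on the batch $Y_k$ used for transition $k$. Define

$$U_h^g=\min\Big\{1,\sum_{k\le h}|\log Z_k^g|\Big\},$$

and let $\sigma_f$ be the first $h$ with $U^f_h=1$. The penalty charged to $g$ is

$$W(g,f)=U^g_{\tau_2(g,f)\wedge\sigma_f}.\tag{4.2}$$

One simulated trajectory thus checks all candidates at once.

### B. Estimating $\zeta$

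**Algorithm 1: General classes**

**Given:** a countable class $\mathcal F$, a positive prior $\rho_1$, a batch size $M$, and $\eta=10^{-5}$.

**For** $t=1,\dots,n$:

1. Compute $T_t(g)=\sum_f\rho_t(f)T(g,f)$ on the real trajectory $x_t$.
2. Draw $f_t\sim\rho_t$. Run $\pi_b$ once in $K_{f_t}$, and compute $W_t(g)=W(g,f_t)$.
3. Set $\rho_{t+1}(g)\propto\rho_t(g)\,\big(1+\eta T_t(g)\big)\big(1-W_t(g)/2\big)$.

**Return:** $\hat\zeta=f_t$ for a uniformly random $t$.

Algorithm 1 enumerates $\mathcal F$. For a parametric class $\{f_\theta:\theta\in\Theta\subset\mathbb R^d\}$, we can instead keep a confidence ellipsoid. We stop reading a real trajectory once some parameter in the ellipsoid could have a constant lead. Projections below use the norm $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$.

**Algorithm 2: Convex parametrizations**

**Given:** parameters $\kappa,\beta,\gamma,m,N,M$. **Initialize:** any $\theta\in\Theta$, and $\Lambda=I$.

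**For** $t=1,\dots,n$:

1. Run $\pi_b$ in $K_{f_\theta}$ for $N$ episodes. If some batch has $Z^{f_\theta}>e^\gamma$, *repair* $\theta$ by projecting it onto $\{\theta'\in\Theta:Z^{f_{\theta'}}\le e^{\gamma/2}\}$ for that batch, and repeat this step. Otherwise set $\theta_t=\theta$.
2. On $x_t$, let $S_h=\sum_{k\le h}\nabla\log f_{\theta_t}(z_k)$. Let $\tau$ be the first $h$ with $\beta\|S_h\|^2_{\Lambda^{-1}}>1$.
3. Add $S_\tau S_\tau^\top$ to $\Lambda$. Then let $\theta$ be the projection of $\theta_t+\frac\kappa2\Lambda^{-1}S_\tau$ onto $\Theta$.

**Return:** $\hat\zeta=f_{\theta_t}$ for a uniformly random $t$. If a repair set is empty or more than $m$ repairs are needed, abort and return any candidate.

## V. Error Analysis

### A. General Function Classes

**Assumption V.1.** The ratio $\zeta$ exists and belongs to $\mathcal F$, and $V<\infty$.

If the two density ratios in [1] lie in a class $\mathcal G$ that is bounded above and away from zero, as assumed there, then Assumption V.1 holds for the class of quotients from $\mathcal G$.

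**Theorem V.1.** For arbitrary kernels $P$ and $Q$, let

$$\Gamma=\inf_{f\in\mathcal F}\Big\{\frac{\log(1/\rho_1(f))}{n}+\epsilon(f)\Big\}.$$

Algorithm 1 makes $n(HM+1)$ checkpoint queries. For every $C\ge1$, its output satisfies

$$\mathbb E\,\mathbb E_{P^{\pi_b}}\min\{1,A_{K_{\hat\zeta}}\}\le c\,\Gamma,\qquad \mathbb E\,\mathrm{Err}_C(K_{\hat\zeta})\le c\big(\sqrt{C\Gamma}+CH\Gamma\big).\tag{5.1}$$

In particular, suppose that Assumption V.1 holds, $2\le|\mathcal F|<\infty$, the prior is uniform, and $M\ge VH^2n^2$. Then

$$\mathbb E\,\mathrm{Err}_C(K_{\hat\zeta})\le c\left(\sqrt{\frac{C\log|\mathcal F|}{n}}+\frac{CH\log|\mathcal F|}{n}\right).\tag{5.2}$$

Accuracy $\varepsilon$ therefore takes $O\big(C\log|\mathcal F|\,(\varepsilon^{-2}+H\varepsilon^{-1})\big)$ real trajectories. The real data requirement depends on the complexity of the mismatch, while its size $V$ affects only the simulation cost. By (3.3), an infinite class can be replaced by a uniform cover at scale $1/(nH)$.

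Each $J_{K_{\hat\zeta}}(\pi)$ can then be estimated by ordinary Monte Carlo. Moreover, a policy that is best in the corrected simulator among a set of covered policies is within $2\,\mathrm{Err}_C$ of the best in reality.

### B. Convex Parametrizations

The risk of [1], [3] has the form $\mathbb E_Qf_\theta-\mathbb E_P\log f_\theta$. The next assumption makes both terms convex. It covers log-linear classes and positive affine classes.

**Assumption V.2.** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $1$. As functions of $\theta$, $f_\theta$ is convex and $\log f_\theta$ is concave and differentiable, with $\|\nabla\log f_\theta\|\le G$ for some $G\ge1$. For some $\theta^*\in\Theta$, we have $\zeta=f_{\theta^*}\le B$.

**Theorem V.2.** Under Assumption V.2, let $\iota=d\log(1+nG^2H^2)+\log(en)$. With the parameters in (C.1), Algorithm 2 uses $\mathrm{poly}(n,H,d,G,B)$ checkpoint queries, function and gradient evaluations, and convex projections in $\mathbb R^d$. For every $C\ge1$,

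$$\mathbb E\,\mathrm{Err}_C(K_{\hat\zeta})\le c\left(\sqrt{\frac{CG\iota}{n}}+\frac{CHG^2\iota^2}{n}\right).\tag{5.3}$$

## VI. Lower Bounds

Two questions remain. Would complete knowledge of the simulator reduce the real data needed? Can any of our hypotheses be dropped?

### A. Real Data

**Theorem VI.1.** For all $n,H,d\ge1$ and $C\ge2$, there are a known simulator, a known behavior policy, and a class of $2^d$ transition ratios in $[1/2,3/2]$ such that every estimator $\hat J$ satisfies

$$\max_{\zeta\in\mathcal F}\ \mathbb E\sup_{\pi\in\Pi_C}|\hat J(\pi)-J_P(\pi)|\ge c\min\{1,\sqrt{Cd/n}\}.$$

This is a standard bandit argument. It shows that (5.2) is optimal up to a constant once $n\ge CH^2\log|\mathcal F|$.

### B. Necessity of the Hypotheses

**Theorem VI.2.** Let $H\ge100$. Consider a learner that uses at most $e^{H/32}/10$ real trajectories and simulator queries in total, in any one of the following settings.

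- **(a) No checkpoints.** The learner knows $\zeta$ and $\pi_b$ exactly, and has rollout access.
- **(b) No normalization.** The learner knows $\pi_b$ and has checkpoint access. It is given two functions, one of which satisfies $P(\cdot|s,a)\propto f(s,a,\cdot)\,Q(\cdot|s,a)$ for all $(s,a)$.
- **(c) Unknown behavior policy.** The learner has checkpoint access and is given two functions, one of which is $\zeta$. It cannot run $\pi_b$.

In each setting there is a finite instance, with $\zeta\in[1/2,3/2]$ and a known target $\pi\in\Pi_4$, on which $|\hat J-J_P(\pi)|\ge1/5$ with probability at least $1/3$.

In part (b), the error doubling described in Section IV-A actually occurs. A discrepancy between the two hypotheses doubles at every step while staying invisible to the learner. Thus it matters that the true candidate is normalized, even though the other candidates need not be.

## VII. Conclusion and Remarks

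A model of the one-step transition ratio is enough to evaluate all covered policies over long horizons. With checkpoints, a black-box simulator gives the same leading statistical error as a fully known one. With rollouts alone, the cost is exponential even if the ratio is given.

Some limitations remain. The ratio must exist at least approximately, in the sense of (3.2), so a deterministic simulator generally needs added noise. We have not optimized the constants, the lower-order terms or the simulation cost, and we report no experiments. For nonconvex classes, our guarantee concerns data and queries, and a computationally efficient method is open.

## Supplementary Materials

### A. Two Lemmas on Likelihood Ratios

The first lemma is a standard type of Hellinger process estimate [18]. The second discards a small set of bad states, an idea also used in [19].

**Lemma A.1.** Let $(L_h)$ be a positive martingale for a filtration $(\mathcal G_h)$, with $L_0=1$. Let $e_h\in[0,1]$ be predictable, with $\mathbb E[\sqrt{L_h/L_{h-1}}\mid\mathcal G_{h-1}]\le1-e_h$. For every stopping time $\tau\le H$,

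$$\mathbb E\min\Big\{1,\sum_{h\le\tau}e_h\Big\}\le10\big(1-\mathbb E\sqrt{L_\tau}\big).$$

*Proof.* Write $A=\sum_{h\le\tau}e_h$ and $\lambda=1-\mathbb E\sqrt{L_\tau}$. The process $\sqrt{L_h}\exp(\sum_{k\le h}e_k)$ is a supermartingale, so $\mathbb E[\sqrt{L_\tau}A]\le\lambda$. Also $\mathbb E(1-\sqrt{L_\tau})^2=2\lambda$. Splitting on whether $\sqrt{L_\tau}\ge1/2$ gives

$$\min\{1,A\}\le2\sqrt{L_\tau}A+4(1-\sqrt{L_\tau})^2.$$

Take expectations. ∎

**Lemma A.2.** Let $\mathcal E$ be any event of trajectories. Put $\alpha=\mathbb E_{P^{\pi_b}}[A_K1_{\mathcal E}]$ and $\delta=P^{\pi_b}(\mathcal E^c)$. Then

$$\mathrm{Err}_C(K)\le6\sqrt{C\alpha}+2CH\delta.$$

*Proof.* Call a pair $(s,a)$ at time $h$ *bad* if $P^{\pi_b}(\mathcal E^c\mid s_h=s,a_h=a)>1/2$. Bad pairs have $d_h^{\pi_b}$-mass at most $2\delta$. A policy $\pi\in\Pi_C$ therefore meets one with probability at most $2CH\delta$.

Let $e'_h=e_K(s_{h-1},a_{h-1})$ if this pair is not bad, and $e'_h=0$ otherwise. From here on, unmarked expectations are under $P^\pi$. We have

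$$\mathbb E\sum_he'_h\le C\,\mathbb E_{P^{\pi_b}}\sum_he'_h\le2C\alpha.$$

Let $r$ be the density of the absolutely continuous part of $K$ with respect to $P$. Let $L_h$ be the product of $r(z_k)$ over those $k\le h$ whose starting pair is not bad. On trajectories with no bad pair, $K^\pi\ge L_HP^\pi$. Hence

$$\mathrm{TV}(P^\pi,K^\pi)\le2CH\delta+\mathbb E(1-L_H)_+.$$

Let $\sigma$ be the first $h$ with $L_h\ge4$. Then $(1-L_H)_+\le2|1-\sqrt{L_\sigma}|$. Since $\mathbb EL_\sigma\le1$,

$$\mathbb E(1-\sqrt{L_\sigma})^2\le2(1-\mathbb E\sqrt{L_\sigma})=2\,\mathbb E\sum_{h\le\sigma}\sqrt{L_{h-1}}\,e'_h\le8C\alpha.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### B. Proof of Theorem V.1

Fix $f^\circ\in\mathcal F$ with $\epsilon=\epsilon(f^\circ)<\infty$. We abbreviate the index $f^\circ$ by $\circ$.

An *extended trajectory* records the batches and selected indices along with the states and actions. Let $\mathbb P_f$ be its law when $\pi_b$ runs in $K_f$. Let $\mathcal G_h$ contain everything up to $(s_h,a_h)$, but not the next batch $Y_{h+1}$. The density of $\mathbb P_f$ with respect to $\mathbb P_\circ$ on $\mathcal G_h$ is the positive martingale

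$$L_h^f=\prod_{k\le h}\frac{f(z_k)/Z_k^f}{f^\circ(z_k)/Z_k^\circ}.$$

The next batch has the same conditional law under both measures. So $L^f_h$ is also the density on $\mathcal G_h\vee\sigma(Y_{h+1})$. From the formula,

$$\big|\log L_h^f+\ell_h(f^\circ,f)\big|\le U_h^f+U_h^\circ\qquad\text{whenever }U_h^f<1\text{ and }U_h^\circ<1.\tag{B.1}$$

Define

$$\tau_f=\tau_1(f^\circ,f),\qquad \nu_f=\tau_f\wedge\sigma_f,\qquad u_f=U^f_{\tau_f}=U^f_{\nu_f},\qquad D_f=\frac12\,\mathbb E_\circ\frac{(1-L^f_{\tau_f})^2}{1+L^f_{\tau_f}}.$$

Here $D_f$ measures the error of $f$ before the comparison stops, and $u_f$ measures its failure to be normalized. Note that $u_\circ=U_H^\circ$.

**Step 1: The reference process is close to reality.** Fix $(s,a)$ and a function $\varphi$ with $|\varphi|\le1$. Let $X=\frac1M\sum_if^\circ(s,a,y^i)\varphi(y^i)$. The integrals of $\varphi$ under $K_\circ$ and $f^\circ Q$ are $\mathbb E[X/Z^\circ]$ and $\mathbb EX$. Since $|X|\le Z^\circ$, we get $\|K_\circ-f^\circ Q\|_1\le\mathbb E|Z^\circ-1|$.

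Now couple the real and resampled processes maximally at each step until they first differ. They differ with probability at most $\epsilon/2$. Because $\min\{1,|\log z|\}\le2|z-1|$, the batches drawn while they agree contribute at most $2\epsilon$ to the mean of $u_\circ$. Thus

$$\mathbb E_{P^{\pi_b}}\sum_{h<H}\|P-K_\circ\|_1(s_h,a_h)\le\epsilon,\qquad \mathrm{TV}(P^{\pi_b},K_\circ^{\pi_b})\le\frac\epsilon2,\qquad\mathbb E_\circ u_\circ\le3\epsilon.\tag{B.2}$$

**Step 2: A single comparison.** We claim that every $f$ satisfies

$$\mathbb E_\circ\log\big(1+\eta T(f^\circ,f)\big)\ge\frac\eta2D_f-3\eta\,\mathbb E_\circ(u_f+u_\circ),\tag{B.3}$$

$$\mathbb P_\circ(\nu_f<H)\le34D_f+2\,\mathbb E_\circ(u_f+u_\circ).\tag{B.4}$$

Write $L=L^f_{\tau_f}$, and put

$$T'=\tanh\Big(-\frac{\log L}{2}\Big)=\frac{1-L}{1+L}=\frac{1-L}2+\frac{(1-L)^2}{2(1+L)}.$$

Since $\mathbb E_\circ L=1$, we have $\mathbb E_\circ T'=D_f$ and $\mathbb E_\circ T'^2\le2D_f$. The bound $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ gives $\mathbb E_\circ\log(1+\eta T')\ge\eta D_f/2$.

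Next, $|T(f^\circ,f)-T'|\le2(u_f+u_\circ)$. This is trivial if $u_f$ or $u_\circ$ equals $1$, and follows from (B.1) otherwise. The map $v\mapsto\log(1+\eta v)$ is $(3\eta/2)$-Lipschitz on $[-1,1]$, which proves (B.3).

For (B.4), suppose that $\nu_f<H$ and $u_f+u_\circ<1/2$. Then $\tau_f<H$, and (B.1) gives $|\log L|>1/2$. Therefore $T'^2>\tanh^2(1/4)>1/17$. Markov's inequality, applied to $T'^2$ and to $u_f+u_\circ$, proves (B.4).

**Step 3: Simulation detects normalization errors.** Write $W$ as a sum of increments of $U^g$. The $h$-th term is measurable with respect to $\mathcal G_{h-1}\vee\sigma(Y_h)$, so

$$\mathbb E_fW(g,f)=\mathbb E_\circ\sum_{h=1}^HL^f_{h-1}\,1\{h\le\tau_2(g,f)\wedge\sigma_f\}\,(U^g_h-U^g_{h-1}).\tag{B.5}$$

If $g=f^\circ$, then (B.1) gives $L^f_{h-1}\le e^4$ in every nonzero term. Hence

$$\mathbb E_fW(f^\circ,f)\le e^4\,\mathbb E_\circ u_\circ=O(\epsilon).\tag{B.6}$$

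For general $g$, suppose that $u_\circ<1$ and $h\le\nu_g\le\nu_f$. At every $k<h$, both $|\ell_k(f^\circ,f)|$ and $|\ell_k(f^\circ,g)|$ are at most $1$, and $U_k^f<1$. So the indicator in (B.5) equals $1$, and (B.1) gives $L^f_{h-1}\ge e^{-3}$. Summing over $h\le\nu_g$ yields

$$\mathbb E_\circ\big[u_g1\{\nu_g\le\nu_f\}\big]\le e^3\,\mathbb E_fW(g,f)+\mathbb E_\circ u_\circ.\tag{B.7}$$

Now draw $f$ and $g$ independently from any distribution $\rho$ on $\mathcal F$. Let $\bar D$, $\bar u$ and $\bar W$ be the resulting averages of $D_f$, $\mathbb E_\circ u_f$ and $\mathbb E_fW(g,f)$. On a fixed extended trajectory, put

$$p=\sum_g\rho(g)u_g,\qquad q=\sum_f\rho(f)1\{\nu_f<H\},\qquad a=\sum_{f,g}\rho(f)\rho(g)\,u_g1\{\nu_g\le\nu_f\}.$$

Keeping only the terms with $\nu_f=H$ shows that $a\ge p(1-q)$. Inserting the factor $u_f\le1$ and using the symmetry between $f$ and $g$ shows that $a\ge p^2/2$. Consequently,

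$$p\le a+pq\le a+125p^2+\frac{q^2}{500}\le251a+\frac q{500}.$$

Taking expectations and using (B.2), (B.4) and (B.7), we obtain

$$\bar u\le251e^3\,\bar W+\frac{34\bar D+2\bar u}{500}+O(\epsilon).$$

Rearranging gives the key inequality, whose constants do not involve $H$:

$$\bar u\le\frac{\bar D}{12}+5100\,\bar W+O(\epsilon).\tag{B.8}$$

**Step 4: The weight of $f^\circ$ grows.** By antisymmetry, $\sum_g\rho_t(g)T_t(g)=0$. The normalizing constant in the update is therefore at most $1-\frac38\sum_g\rho_t(g)W_t(g)$. Jensen's inequality and $\log(1-w/2)\ge-w$ on $[0,1]$ give

$$\log\frac{\rho_{t+1}(f^\circ)}{\rho_t(f^\circ)}\ge\sum_f\rho_t(f)\log\big(1+\eta T(f^\circ,f)\big)-W_t(f^\circ)+\frac38\sum_g\rho_t(g)W_t(g).$$

The first term is a bounded function of $x_t$. By (B.2), replacing the law of $x_t$ by $K_\circ^{\pi_b}$ changes its mean by $O(\epsilon)$. Apply (B.3), (B.6) and (B.8) with $\rho=\rho_t$. The conditional mean of the right side is then at least

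$$\frac\eta2\bar D_t-3\eta\,\bar u_t+\frac38\bar W_t-O(\epsilon)\ \ge\ \frac\eta4\bar D_t+\frac15\bar W_t-O(\epsilon).$$

Sum over $t$, use $\rho_{n+1}(f^\circ)\le1$, and apply (B.8) once more:

$$\frac1n\sum_{t=1}^n\mathbb E[\bar D_t+\bar u_t]\le c\Big(\frac{\log(1/\rho_1(f^\circ))}n+\epsilon\Big).\tag{B.9}$$

**Step 5: From comparisons to evaluation.** Fix $f$, and let $e_h$ be the squared Hellinger distance between $K_\circ$ and $K_f$ at $(s_{h-1},a_{h-1})$. Data processing shows that $L^f$ and $e_h$ satisfy the hypothesis of Lemma A.1. Moreover,

$$1-\mathbb E_\circ\sqrt{L^f_{\tau_f}}=\tfrac12\,\mathbb E_\circ\Big(1-\sqrt{L^f_{\tau_f}}\Big)^2\le D_f.$$

It follows that

$$\mathbb E_\circ\min\Big\{1,\sum_{h\le H}e_h\Big\}\le10D_f+\mathbb P_\circ(\nu_f<H).$$

The triangle inequality for Hellinger distance gives $e_{K_f}\le\|P-K_\circ\|_1+2e_h$ at $(s_{h-1},a_{h-1})$. With (B.2) and (B.4), this implies

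$$\mathbb E_{P^{\pi_b}}\min\{1,A_{K_f}\}\le c\,(D_f+\mathbb E_\circ u_f+\epsilon).$$

Average over $f\sim\rho_t$ and over $t$, apply (B.9), and take the infimum over $f^\circ$. This proves the first bound in (5.1). The second follows from Lemma A.2 with $\mathcal E=\{A_K\le1\}$ and Jensen's inequality. Finally, (3.3) gives $\epsilon(\zeta)\le1/n$ when $M\ge VH^2n^2$, which proves (5.2). ∎

### C. Proof of Theorem V.2

We use the parameters

$$\begin{gathered}\kappa=12+4G,\qquad\beta=\kappa^2\iota,\qquad\gamma=\frac1{nH},\qquad m=\Big\lceil\frac{4G^2\beta}{\gamma^2}\Big\rceil,\qquad m'=n+m+1,\\ N=\lceil Bn^2\log(nm')\rceil,\qquad M=\lceil2B^2\gamma^{-2}\log(nm'NH)\rceil.\end{gathered}\tag{C.1}$$

Step 1 of the algorithm runs at most $m'$ times, and each repair set is convex. This proves the claim about cost.

**The simulation tests.** Call a batch a *violation* for $\theta$ if $Z^{f_\theta}>e^\gamma$. Each of the following statements fails with probability at most $1/n$.

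- (i) Every simulated batch has $Z^\zeta\le e^{\gamma/2}$. This follows from Hoeffding's inequality and a union bound over $m'NH$ batches.
- (ii) For every accepted $\theta_t$, an episode of $K_{f_{\theta_t}}$ contains a violation with probability at most $1/(Bn^2)$. Indeed, any other parameter passes a test with probability at most $1/(nm')$.

Let $\Phi=\|\theta-\theta^*\|_\Lambda^2$, which is initially at most $1$. Under (i), every repair set contains $\theta^*$. A repair moves $\theta$ by at least $\gamma/(2G)$, because $\log Z^{f_\theta}$ is $G$-Lipschitz. Since $\Lambda\succeq I$, each repair lowers $\Phi$ by at least $\gamma^2/(4G^2)$.

**One real trajectory.** For the analysis only, extend each real transition to a batch. Add $M-1$ independent draws from $Q$, and put the real next state at a uniform position. Relative to independent draws from $Q$ and a uniform index, this extended step has density $\zeta(z_h)$. The batch alone has density $Z^\zeta_h\le B$.

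The density of $\mathbb P_{f_{\theta_t}}$ with respect to this extended real law is therefore the martingale

$$L_h=\prod_{k\le h}\frac{f_{\theta_t}(z_k)}{\zeta(z_k)Z_k^{f_{\theta_t}}}.$$

Put $\Delta=\theta^*-\theta_t$. Concavity of $\log f_\theta$ gives

$$\log L_h\ge-\langle\Delta,S_h\rangle-\sum_{k\le h}\log Z_k^{f_{\theta_t}}.\tag{C.2}$$

Define $X_t=\langle\Delta,S_\tau\rangle$ and $L^{(t)}=L_\tau$. Let $\lambda_t=1-\mathbb E\sqrt{L^{(t)}}$, where the expectation is conditional on everything before $x_t$ is read. After an abort, set $L^{(t)}=1$. Let $\mathcal V_t$ be the event that the extended real trajectory has a violation at some $h\le\tau$.

Suppose that $\Phi\le\beta$ when $x_t$ is read. Then $|\langle\Delta,S_h\rangle|\le1$ for $h<\tau$, so $|X_t|\le1+G$. If the first violation occurs at $h\le\tau$, then (C.2) gives $L_{h-1}\ge e^{-2}$. On this event, the density of the real law with respect to the simulated law on $\mathcal G_{h-1}\vee\sigma(Y_h)$ is $Z^\zeta_h/L_{h-1}\le e^2B$. If $\theta_t$ has the property in (ii), it follows that $\mathcal V_t$ has conditional probability at most $e^2/n^2$. Off $\mathcal V_t$, (C.2) gives

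$$e^{-X_t}\le e^{1/n}L^{(t)}.\tag{C.3}$$

With probability $1-O(1/n)$, statements (i) and (ii) hold together with the following two.

- (iii) The event $\mathcal V_t$ occurs in no round in which $\Phi\le\beta$ when $x_t$ is read.
- (iv) For every $k$, both $\prod_{t\le k}\frac{1+L^{(t)}}2$ and $\prod_{t\le k}\sqrt{L^{(t)}}\,e^{\lambda_t}$ are at most $n$.

Statement (iv) is Ville's inequality for two nonnegative supermartingales. We now work on this event.

**The ellipsoid remains valid.** Suppose inductively that $\Phi\le\beta$ held when each of $x_1,\dots,x_k$ was read. The inequality $\log\cosh y\ge y^2/(2+2|y|)$ implies

$$e^{X^2/\kappa-X/2}\le\frac{1+e^{-X}}2\qquad\text{for }|X|\le1+G.$$

Combining this with (C.3) and (iv) gives

$$\sum_{t\le k}X_t^2\le\frac\kappa2\sum_{t\le k}X_t+\kappa\log(en).\tag{C.4}$$

In particular, $\sum_{t\le k}X_t\ge-2\log(en)$.

Expanding the square in Step 3 of the algorithm shows that it increases $\Phi$ by at most

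$$X_t^2-\kappa X_t+\frac{\kappa^2}4\|S_\tau\|^2_{\Lambda^{-1}},$$

where $\Lambda$ is the updated matrix. The last squared norm is at most the increase in $\log\det\Lambda$, and $\log\det\Lambda\le d\log(1+nG^2H^2)$ at all times. Hence, after $k$ real trajectories and $j$ repairs, (C.4) gives

$$\Phi+\frac{j\gamma^2}{4G^2}\le\frac\beta2-\frac\kappa2\sum_{t\le k}X_t\le\beta.$$

This continues the induction and rules out an abort. At $k=n$, it also gives $\sum_tX_t\le\kappa\iota$. By (C.3) and (iv),

$$\sum_t\lambda_t\le\log n+\frac12\Big(1+\sum_tX_t\Big)\le\kappa\iota.$$

Including the failure event, $\mathbb E\sum_t\lambda_t=O(G\iota)$.

**Evaluation.** Each round with $\tau<H$ raises $\log\det\Lambda$ by at least $\log(1+1/\beta)\ge1/(2\beta)$. There are therefore at most $2\beta\iota$ such rounds in any run. If $\delta_t$ is the conditional probability of $\tau<H$ in round $t$, then $\mathbb E\sum_t\delta_t=O(G^2\iota^2)$.

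For $K=K_{f_{\theta_t}}$, take $\mathcal E=\{\tau=H,\ A_K\le1\}$. Lemma A.1 and data processing show that the quantities in Lemma A.2 satisfy $\alpha\le10\lambda_t$ and $\delta\le10\lambda_t+\delta_t$. Apply Lemma A.2 and average over $t$. An abort adds $O(1/n)$ to the expected error, and (5.3) follows. ∎

### D. Proof of Theorem VI.1

The initial state is a uniform index $i\in\{1,\dots,d\}$. The first action is $a\in\{-1,0,1\}$, and $\pi_b$ plays each of $\pm1$ with probability $1/C$. The simulator appends a uniform sign $o$ to the state. After that there is only one action and nothing changes. The return is $1\{o=1\}$.

For $v\in\{\pm1\}^d$, let the ratio on the first step be $1+\Delta v_iao$, where $\Delta=\min\{1/2,\sqrt{Cd/(10n)}\}$. For $w\in\{\pm1\}^d$, the policy $\pi_w$ that plays $w_i$ lies in $\Pi_C$ and has value $\frac12+\frac\Delta{2d}\langle v,w\rangle$.

Let $\hat v$ maximize $\hat J(\pi_w)$ over $w$. The uniform error of $\hat J$ is at least $\Delta/(2d)$ times the Hamming distance from $\hat v$ to $v$. For vectors that differ in one coordinate, the KL divergence between the data laws is

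$$\frac{2n}{Cd}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{5n\Delta^2}{Cd}\le\frac12.$$

Their total variation distance is thus at most $1/2$. By Assouad's lemma, the expected Hamming distance is at least $d/4$ for some $v$. The expected error is then at least $\Delta/8$. ∎

### E. Proof of Theorem VI.2

Let $T=e^{H/32}/10$ be the learner's budget. In each setting we construct two worlds $\omega=\pm1$. States have a visible part and a hidden part. The candidates, the target policy and the return depend only on visible parts. The last state shows an output $o$, and the return is $1\{o=1\}$.

To obtain fully observed MDPs, encode the hidden part $\xi\in\Xi$ by a label $\psi(\xi,j)$. The index $j$ is drawn uniformly from $\{1,\dots,N\}$ whenever a state is generated. The map $\psi$ is a uniformly random bijection onto $\{1,\dots,N|\Xi|\}$, shared by both environments and unknown to the learner. This encoding preserves ratios, coverage and values.

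For large $N$, all indices $j$ in the experiment are distinct except with probability $1/20$. Until a repeat occurs, each new label is uniform among the unused labels, whatever its hidden part. The experiment is therefore within total variation $1/20$ of an ideal one, in which labels serve only as names for states.

We show that the ideal views in the two worlds are within total variation $1/10$, while the target values differ by more than $2/5$. The actual views are then within $1/5$. By the two-point testing bound, the learner errs by at least $1/5$ with average probability at least $2/5$. Some fixed $\omega$ and $\psi$ give the required instance.

**(a) No checkpoints.** The hidden part is a bit $b$, initially equal to $\omega$. The action *keep* preserves it, and the action *scramble* replaces it by a uniform sign. The behavior policy is uniform and the target always keeps, so the target lies in $\Pi_4$.

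A visible counter increases at each step with probability $1/2$ in simulation and $3/4$ in reality. Thus $\zeta$ is $3/2$ on an increase and $1/2$ otherwise. The output is the final bit if the counter ends at $5H/8$ or more, and a uniform sign otherwise. By Hoeffding's inequality, the target values differ by at least $1-e^{-H/32}$.

Couple the two worlds by drawing all counter increments and replacement signs in advance. The views agree unless a real trajectory never scrambles or a simulated episode reaches the threshold. These events have probability at most $2^{-H}$ and $e^{-H/32}$ per episode, respectively. The views are therefore within $Te^{-H/32}=1/10$.

**(b) No normalization.** Let $k=\lfloor H/2\rfloor$. During the first $k$ steps there is one action. The hidden part is a bit $b$ and a mode, which is *old*, *fresh* or *idle*. The transition from time $h<k$ shows a sign $w$. With $p=2^{h-k}$, the simulator acts as follows.

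- An old state shows $w=-b$ and stays old with the same bit.
- A fresh state shows a uniform $w$ and becomes old with bit $w$.
- An idle state shows $w=-b$ and draws a new uniform bit. It becomes fresh with probability $2p/(1-2p)$ and otherwise stays idle.

Initially the bit is uniform, and the three modes have probabilities $2^{-k}$, $2^{-k}$ and $1-2^{1-k}$. At time $h<k$ they have probabilities $p$, $p$ and $1-2p$. Idle states thus occur only when $p\le1/4$, so the last rule is well defined. At time $k$, every state is old.

The candidates are $f_\omega=1+\omega w/2$ on these steps and $1$ afterwards. In world $\omega$, let $P\propto f_\omega Q$. At old and idle states $w$ is deterministic, so $\zeta=1$. At fresh states, $\zeta=f_\omega$.

Let $\mu_h^\omega$ be the hidden law with the mode probabilities above, in which old bits have mean $\omega/2$ and all other bits are uniform. Take one real step from $\mu_h^\omega$. For any signs $w$ and $b'$,

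$$\Pr(\text{sign }w,\ \text{next state old with bit }b')=\frac p2\Big(1+\frac{\omega b'}2\Big).$$

This mass comes from fresh states when $b'=w$, and from old states when $b'=-w$. It does not depend on $w$. Idle states also show a uniform sign that is independent of their next hidden part. Hence $w$ is uniform and independent of the next hidden part, whose law is $\mu^\omega_{h+1}$.

By induction, a process started from $\mu_0^\omega$ shows $k$ independent uniform signs and ends with an independent bit of mean $\omega/2$. The actual initial law is within total variation $2^{-k}/4$ of $\mu_0^\omega$.

In the remaining $H-k$ steps, use the actions and policies of part (a), and output the final bit. The target lies in $\Pi_4$, and its two values differ by at least $1/2-2^{-k}$. The visible laws of a real trajectory differ by at most $2^{-k}/2+2^{-(H-k)}\le2^{1-k}$. The simulator is the same in both worlds, so queries add no information in the ideal experiment. The views are within $T2^{1-k}\le1/10$.

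**(c) Unknown behavior policy.** Let $k=H-1$. The hidden part is either *open*, or *locked* with a key in $\{\pm1\}$. An episode starts locked with a uniform key. In the first $k$ steps, playing the key leads to a locked state with a new uniform key. Playing the other sign makes the state open for good.

The last action has no effect. The simulator's output is uniform on $\{-1,1\}$ from an open state, and uniform on $\{-\omega,0\}$ from a locked state. On the last step, the ratio $\zeta_\omega$ is $1/2$ if $o=-\omega$ and $3/2$ otherwise. On earlier steps it is $1$. This ratio is normalized at every state of world $\omega$, and the learner is given $\{\zeta_1,\zeta_{-1}\}$.

The target policy is uniform. Its two values differ by at least $1/2-2^{-k}$. Put

$$\lambda_h=1-\frac{1-2^{-h}}{3(1-2^{-k})}.$$

At a locked state at time $h<k$, the behavior policy plays the key with probability $\lambda_{h+1}/\lambda_h$. Elsewhere it is uniform. The occupancies at time $h<k$ are as follows.

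| | Open | Locked, wrong action | Locked, key played |
|---|---|---|---|
| Target | $1-2^{-h}$ | $2^{-h-1}$ | $2^{-h-1}$ |
| Behavior, at least | $(1-2^{-h})/3$ | $2^{-h-1}/3$ | $2/3$ |

At time $k$, the behavior process is open with probability $1/3$ and locked with probability $2/3$. So the target lies in $\Pi_3$.

Because keys are uniform, the real actions are uniform and independent of whether the state ends locked. The real output takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$ in both worlds. The visible real data therefore have the same law.

Finally, compare each simulator with one that treats locked states as open on the last step. With that simulator, the learner's view is independent of the keys and of $\omega$. Each time-$k$ state that it queries is then locked with probability $2^{-k}$. The view in either world is thus within $T2^{-k}$ of this common law, and $2T2^{-k}\le1/10$. ∎

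## References

[1] P. Katdare, S. Liu, and K. Driggs-Campbell, "Off environment evaluation using convex risk minimization," ICRA, 2022.

[2] P. Katdare, N. Jiang, and K. Driggs-Campbell, "Marginalized importance sampling for off-environment policy evaluation," CoRL, 2023.

[3] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," IEEE Trans. Inf. Theory, 2010.

[4] B. Eysenbach, S. Asawa, S. Chaudhari, S. Levine, and R. Salakhutdinov, "Off-dynamics reinforcement learning: Training for transfer with domain classifiers," ICLR, 2021.

[5] Z. Ma and M. Collins, "Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency," EMNLP, 2018.

[6] A. Grover et al., "Bias correction of learned generative models using likelihood-free importance weighting," NeurIPS, 2019.

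[7] Q. Liu, L. Li, Z. Tang, and D. Zhou, "Breaking the curse of horizon: Infinite-horizon off-policy estimation," NeurIPS, 2018.

[8] L. van der Laan and N. Kallus, "Fitted occupancy-ratio evaluation without Bellman completeness," arXiv:2607.05375, 2026.

[9] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun, "Model-based RL as a minimalist approach to horizon-free and second-order bounds," arXiv:2408.08994, 2024.

[10] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," NeurIPS, 2024.

[11] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári, "Efficient local planning with linear function approximation," ALT, 2022.

[12] Z. Mhammedi, D. J. Foster, and A. Rakhlin, "The power of resets in online reinforcement learning," NeurIPS, 2024.

[13] A. Krishnamurthy, G. Li, and A. Sekhari, "The role of environment access in agnostic reinforcement learning," arXiv:2504.05405, 2025.

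[14] A. Wald, "Sequential tests of statistical hypotheses," Ann. Math. Statist., 1945.

[15] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: $\rho$-estimation," Invent. Math., 2017.

[16] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," Machine Learning, 2007.

[17] Y. Luo et al., "Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging," arXiv:2610.05063, 2026.

[18] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[19] Z. Jia, A. Rakhlin, and T. Xie, "Do we need to verify step by step? Rethinking process supervision from a theoretical perspective," arXiv:2502.10581, 2025.
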